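# Sharpe Ratio without Moment Assumptions: Finite-Sample Chernoff Bounds and Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sharpe ratio (SR) is usually optimized by selecting the arm, portfolio or strategy that looks best in a sample. We analyze this selection for i.i.d. data with an arbitrary distribution, without regularizing the variance.

First, for any class of nonnegative losses whose positive multiples have finite pseudo-dimension, we bound the lower tail of the smallest empirical loss from both sides by Chernoff exponents of single members. This covers sample variances, residual sums of squares and smallest eigenvalues. Second, for a class of strategies of dimension $d$, we determine the log-probability that some empirical SR reaches a level $\gamma>0$, up to a finite-sample remainder with absolute constants. The lower estimate needs $n\gamma^2/(1+\gamma^2)$ to exceed a constant. At a fixed level, the exponential rate is exact for $d=o(n)$, and this range cannot be enlarged.

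Third, we give a fixed-budget algorithm that identifies the arm with the highest SR, provided that this arm is unique and its SR is positive. The required budget does not depend on the tails of the best arm. For every collection of suboptimal arms and every separating level $\gamma_*\le1$, the budget is optimal in the worst case over the position and law of the best arm. This holds up to a constant for two arms, and up to logarithmic factors in $K$ for $K$ arms at constant error probability.

## 1 Introduction

In a risk-aware multi-armed bandit (MAB), a player compares arms by a criterion that penalizes variability. In finance the standard criterion is the SR, the mean return divided by its standard deviation. Selecting by this criterion raises a basic question: how likely is a poor candidate to show a high SR in $n$ observations?

Khurshid, Abdulla and Ghatak (2024) identify the lack of a Chernoff-type inequality for the SR as a main obstacle. They work instead with bounded rewards and the regularized square SR (RSSR), $\mu^2/(L+\sigma^2)$. Regularization can change the best arm. For $(\mu,\sigma)=(0.1,0.05)$ and $(1,1)$, the first arm has the higher SR, while the second has the higher RSSR at $L=1$. We answer the question for $L=0$, for every reward distribution, and for whole classes of candidates.

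### 1.1 Main Technical Challenges

- **No scale is given.** A union bound must range over all scales and all candidates. Without moments there is no covariance matrix from which to build a net.
- **Symmetrization loses the exponent.** Its usual form changes the exponent by a constant factor, which rules out a matching lower bound.
- **The two tails differ.** One outlier can ruin the empirical SR of a good arm. An identification algorithm cannot rely on two-sided concentration of that estimate.

### 1.2 Related Work

**On self-normalized sums:** The empirical SR is a multiple of Student's statistic. Shao (1997) found its large deviation rate for a fixed law and level, without moment conditions. That is the rate used here. Borovkov (2025) gave exact asymptotics under further conditions, and Jing, Shao and Zhou (2008) treated moderate deviations in the centered Feller class.

For Hotelling's statistic, which corresponds to the best portfolio, Dembo and Shao (2006) assumed attraction to a normal law. Liu et al. (2026) obtained finer, relative-error estimates for centered data with more than two moments. Bercu, Gassiat and Rio (2002) studied centered function classes under bracketing conditions. Our bounds hold at finite $n$, uniformly over all laws, and allow the dimension to grow.

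**On variance and uniform deviation bounds:** Lower tails of random quadratic forms have been bounded under fourth-moment or small-ball conditions (Oliveira, 2016; Koltchinskii and Mendelson, 2015; Mourtada, 2022). Those bounds do not identify the exponent of a given law. Casado et al. (2024) use Chernoff exponents for unbounded losses, with a complexity term that depends on a prior.

We borrow the large auxiliary sample of Devroye (1982) and the barycentric spanner of Awerbuch and Kleinberg (2008). Measuring complexity by the expected supremum of tilted likelihood ratios follows Grünwald and Mehta (2019).

**On bandit algorithms for the SR:** Regret has been studied by Cassel, Mannor and Zeevi (2023), Khurshid et al. (2024), Shah, Khurshid and Ghatak (2025) and Chang (2026), for bounded or light-tailed rewards. For best arm identification (BAI), Khurshid et al. adapt the sequential halving of Karnin, Koren and Somekh (2013) to the RSSR of bounded arms. Kagrecha, Nair and Jagannathan (2019) allow heavy tails, under a moment condition, for a mean–CVaR criterion. Obtaining optimism from favourable batches, as we do, was proposed for means by Cassel, Levy and Mansour (2025).

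### 1.3 Contributions and organisation

- Section 2 defines the exponents and the notion of dimension.
- Section 3 gives a two-sided Chernoff bound for classes of nonnegative losses, including variances and the RSSR.
- Section 4 gives the bound for the unregularized SR.
- Section 5 presents the algorithm `SHQ`, its error probability, and a lower bound for every collection of suboptimal arms.
- Section 6 shows by examples that the remainder terms are needed.

The proofs are in the appendices.

## 2 Problem Formulation

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. The letters $C,c$ denote positive absolute constants, which may change between occurrences. Function classes are real-valued and are indexed, jointly measurably, by Borel subsets of Euclidean spaces. Probability spaces are complete.

For a return $Y=Y(X)$ with positive mean $\mu$ and finite variance $\sigma^2$ under a law $Q$, put $\gamma_Q(Y)=\mu/\sigma\in(0,\infty]$. In all other cases put $\gamma_Q(Y)=0$. The empirical SR $\bar\gamma_n(Y)$ is this quantity under the empirical law, so variances are normalized by $n$. Minimizing a quadratic gives the classical identity (see Britten-Jones, 1999)

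$$\min_{b\ge0}\mathbb E_Q(1-bY)^2=\frac1{1+\gamma_Q(Y)^2}.\tag{1}$$

### 2.1 Dimension

The pseudo-dimension of a class is the largest $m$ for which some pairs $(x_j,c_j)_{j\le m}$ make the vector $(\mathbb I\{g(x_j)\le c_j\})_{j\le m}$ take all $2^m$ values as $g$ varies. If it is at most $d$, then Sauer's lemma bounds the number of values by $(em/d)^d$ for all $m\ge d$. If the class is also closed under negation, its squares have pseudo-dimension at most $10d$, because $(10e)^{2d}<2^{10d}$.

Let $d\ge1$.

- A class $\mathcal W$ of nonnegative **losses** has *dimension $d$* if $\{tW:t>0,\ W\in\mathcal W\}$ has pseudo-dimension at most $d$. It is *quadratic of dimension $d$* if all its members have the form $(\theta^\top z(x))^2$ for one map $z$ into $\mathbb R^d$.
- A class $\mathcal Y$ of **returns** has *dimension $d$* if $\{\alpha+\beta Y:\alpha,\beta\in\mathbb R,\ Y\in\mathcal Y\}$ has pseudo-dimension at most $d$. It is *linear of dimension $d$* if it lies in a $d$-dimensional space of functions that contains the constants.

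Any set of portfolios of $K$ assets is linear with $d=K+1$. Portfolios that hold at most $s$ of the assets have dimension $O(s\log(eK/s))$. We write

$$\Gamma(x)=\begin{cases}\log(2+\min\{x,n/d\})&\text{for quadratic or linear classes},\\ \log(2+n/d)&\text{otherwise.}\end{cases}$$

### 2.2 Benchmarks

Our benchmark is the smallest Chernoff exponent of a single member. For $s>0$ let

$$J_W(s)=\sup_{t\ge0}\{-ts-\log\mathbb E e^{-tW}\}=\inf\{\mathrm{KL}(Q\|P):\mathbb E_QW\le s\},\qquad J(s)=\inf_{W\in\mathcal W}J_W(s).\tag{2}$$

The two expressions for $J_W$ agree by the Gibbs variational principle. For returns and $0<\gamma<\infty$, let $q=\gamma^2/(1+\gamma^2)$ and

$$I(\gamma)=\inf\{\mathrm{KL}(Q\|P):\gamma_Q(Y)\ge\gamma\text{ for some }Y\in\mathcal Y\}.$$

By (1) and (2),

$$I(\gamma)=\inf_{Y\in\mathcal Y,\ b>0}\ \sup_{t\ge0}\big\{tq-\log\mathbb E e^{t(2bY-b^2Y^2)}\big\}.$$

These expectations are finite for every $P$. If no return can be positive, then $I=\infty$ and each empirical SR is zero. Otherwise $I(\gamma)<\infty$ for all $\gamma$, as one sees by conditioning a return on a short positive interval.

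## 3 Variance Estimates and Nonnegative Losses

**Theorem 1 (Bound).** *Let $P$ be any law, and let $\mathcal W$ have dimension $d$ or be quadratic of dimension $d$. Put*

$$p_n=\mathbb P\Big(\exists W\in\mathcal W:\ \frac1n\sum_{i=1}^nW(X_i)\le1\Big).$$

*There is an absolute constant $C$ such that, with $J^+=J(1+Cd/n)$ and $J^-=J(1-C/n)$,*

$$\log p_n\le-(n-Cd)J^++Cd\,\Gamma(nJ^+)\qquad\text{if }n>Cd,\tag{3}$$

$$\log p_n\ge-(n+C)J^--C\log(2+nJ^-)\qquad\text{if }n>C.\tag{4}$$

*Proof.* See Appendices A and B. ∎

Thus searching the whole class costs $O(d)$ observations, a relative shift of $O(d/n)$ in the threshold, and a complexity factor. For quadratic classes that factor is at most $(2+nJ^+)^{Cd}$, so it involves $n$ only through the exponent itself.

Quadratic classes describe the following events, for $v>0$.

- The sample variance is at most $v$: take $W=(x-a)^2/v$ with $a\in\mathbb R$.
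- A least-squares fit has mean squared residual at most $v$: take $W=(y-\theta^\top x)^2/v$.
- The matrix $\frac1n\sum_iX_iX_i^\top$ has an eigenvalue at most $v$: take $W=(\theta^\top x)^2/v$ with $\|\theta\|=1$.
- The sample mean is positive and the empirical RSSR is at least $\gamma^2$: take $W=(1-bx)^2/(1-q-Lb^2)$ with $b>0$ and $Lb^2<1-q$.

## 4 Maximizing SR over a Class of Strategies

For a general loss, $J$ can jump. The exponent of the unregularized SR has a modulus of continuity that holds for every law, and this removes the shifts in Theorem 1.

**Lemma 1.** *Suppose $I(\gamma)<\infty$. For $|s-1|\le cq$, define $\gamma_s>0$ by $1+\gamma_s^2=(1+\gamma^2)/s$. Then*

$$|I(\gamma_s)-I(\gamma)|\le C|s-1|\big(1+I(\gamma)/q\big).$$

**Theorem 2 (Bound).** *Let $P$ be any law, and let $\mathcal Y$ have dimension $d$ or be linear of dimension $d$. For $\gamma>0$ put*

$$p_n(\gamma)=\mathbb P\big(\exists Y\in\mathcal Y:\bar\gamma_n(Y)\ge\gamma\big),\qquad\Lambda=nI(\gamma),\qquad k=\frac{n\gamma^2}{1+\gamma^2},$$

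*and suppose $\Lambda<\infty$. Then, for every $n$,*

$$\log p_n(\gamma)\le-\Lambda+Cd\Big(\frac\Lambda k+\Gamma(\Lambda)\Big).\tag{5}$$

*If $k\ge C$, then also*

$$\log p_n(\gamma)\ge-\Lambda-C\Big(\frac\Lambda k+\log(2+\Lambda)\Big).\tag{6}$$

*Proof.* Appendix C proves the lemma and the theorem. ∎

For a single arm, (5) reads

$$\mathbb P(\bar\gamma_n\ge\gamma)\le(2+\Lambda)^Ce^{-(1-C/k)\Lambda}.$$

The level $\gamma$ may be close to the true SR or arbitrarily large, so samples with a nearly vanishing denominator are included.

For a class, and for $k\ge C$, the two bounds give

$$\Big|\frac1n\log p_n(\gamma)+I(\gamma)\Big|\le\frac{Cd}n\Big(\frac{I(\gamma)}q+\log\Big(2+\frac nd\Big)\Big).$$

Fix $\gamma$, and let the law and the class vary with $n$ while $I(\gamma)$ stays away from zero. If $d=o(n)$, then $\log p_n(\gamma)\sim-nI(\gamma)$. At the exponential scale, the chance that some strategy reaches the level in a backtest is then the chance that the most likely single strategy does.

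## 5 Best Arm Identification

Consider $K\ge2$ arms with independent rewards from arbitrary laws $P_1,\dots,P_K$ on $\mathbb R$. The player has $n$ pulls and then names an arm. Assume that, for some $\gamma_*\in(0,\infty)$, arm 1 has SR at least $\gamma_*$ and all other arms have SR below $\gamma_*$. One may take $\gamma_*$ to be the best SR when that is finite. The player knows neither $\gamma_*$ nor the labelling. Let $e_n$ be the probability of not naming arm 1.

Let $I_i$ be the exponent of arm $i$ alone, and let $q_*=\gamma_*^2/(1+\gamma_*^2)$. Define

$$D_i=\min\{I_i(\gamma_*),q_*\},\qquad H_1=\sum_{i\ge2}\frac1{D_i},\qquad H_2=\max_{i\ge2}\frac i{D_i}\le2H_1,$$

where the arms are ordered so that $D_2\le\dots\le D_K$. For Bernoulli arms with parameters in $[1/4,3/4]$ and $\gamma_*$ the best SR, $D_i$ has the order of the squared gap. In that case $H_1$ and $H_2$ are the usual hardness measures.

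### 5.1 Sequential Halving with a quantile score

The algorithm scores an arm by the 95th percentile of its block SRs.

> **Algorithm 1: `SHQ`**
>
> **Input:** $K$, $n$, number of blocks $g$.
>
> **Initialize:** $A\leftarrow\{1,\dots,K\}$ and $R\leftarrow\lceil\log_2K\rceil$.
>
> **For** each of $R$ phases:
> 1. Set $m=\lfloor n/(g|A|R)\rfloor$.
> 2. From each arm in $A$, draw $g$ fresh blocks of $m$ rewards, and compute the empirical SR of each block.
> 3. Score each arm by its $\lceil g/20\rceil$-th largest block SR.
> 4. Keep the $\lceil|A|/2\rceil$ arms with the highest scores, breaking ties arbitrarily.
>
> **Output** the remaining arm.

**Theorem 3 (Probability of error).** *Under the assumption above, every $D_i$ is positive. If $n\ge CgRH_2$, then `SHQ` satisfies $e_n\le5Re^{-g/800}$. In particular, $g=\lceil800\log(5R/\delta)\rceil$ gives $e_n\le\delta$ whenever*

$$n\ge CH_2R\log(5R/\delta).$$

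*Proof.* See Appendix D. ∎

The best arm enters only through $\gamma_*$. Ranking by the SR of the whole sample has no such guarantee. For example, let arm 1 pay $-n$ with probability $1/(4n^2)$ and $1$ otherwise, and let arm 2 be $\mathcal N(1/4,1)$. With $\gamma_*=1/2$, $H_2$ is an absolute constant, so `SHQ` with $g=\lfloor cn\rfloor$ has exponentially small error. With $n/2$ pulls per arm, the whole-sample rule errs with probability at least $c/n$, because one outlier makes the sample mean of arm 1 negative.

### 5.2 A lower bound for every collection of suboptimal arms

**Theorem 4 (Budget).** *Let $0<\gamma_*\le1$, and let $P_2,\dots,P_K$ be any laws with SR below $\gamma_*$, ordered as above. There are laws $Q_1,\dots,Q_K$ with SR at least $\gamma_*$ that have the following property. Let $\nu_i$ be obtained from $(P_2,P_2,P_3,\dots,P_K)$ by replacing entry $i$ with $Q_i$. Any algorithm with error probability at most $\delta<1/8$ on all of $\nu_1,\dots,\nu_K$ needs*

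$$n\ge c\Big(H_1+\frac{\log(1/\delta)}{D_2}\Big).$$

*Proof.* See Appendix E. ∎

The first hardness measure of each $\nu_i$ is at most $2H_1$. Theorems 3 and 4 therefore match up to an absolute constant when $K=2$, for all $\delta<1/8$. For general $K$ and fixed $\delta$, they match up to a factor $O(R\log(2R))$.

## 6 Examples and Tightness

We test Theorem 2 on three families that can be computed directly.

**1. Gaussian assets: the logarithmic terms.** Let $P=\mathcal N(0,\mathrm{Id}_K)$ and allow all portfolios. Then $I(\gamma)=\frac12\log(1+\gamma^2)$. Take $\gamma^2=2\lambda/n$ and let $n\to\infty$, so that $\Lambda\to\lambda$ and $k\to2\lambda$. For even $K\ge4$,

$$p_n(\gamma)\to\mathbb P(\chi_K^2\ge2\lambda)\ge e^{-\lambda}(\lambda/K)^{K/2-1}.$$

For $\lambda\ge K^2$, the limit of $\log p_n(\gamma)+\Lambda$ is thus at least $(K/8)\log\lambda$. This is the order of the logarithmic term in (5). For a single standard Gaussian arm, the limiting probability is asymptotic to $e^{-\lambda}/\sqrt{4\pi\lambda}$ as $\lambda\to\infty$. So the logarithm in (6) is also needed.

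**2. Returns on many scales: the term $d\Lambda/k$.** Fix integers $2\le K\le k<n$ and allow all portfolios. Let $X=M^Ue_V$, where $U$ and $V$ are independent and uniform on $\{1,\dots,M\}$ and $\{1,\dots,K\}$.

With probability at least $K^{-n}M^{-(k-K)}$, every coordinate occurs and coordinate 1 receives exactly $k-K+1$ observations, all equal. Let $b_v$ be the reciprocal of the largest value seen on coordinate $v$. Then $\sum_i(1-b^\top X_i)^2\le n-k$, so the level $\gamma$ is reached.

On the other hand, for any $b$, the set where $1-(1-b^\top x)^2>4/M$ contains at most one atom per coordinate. It therefore has $P$-mass at most $1/M$. If $\mathbb E_Q(1-b^\top X)^2\le1-q$, it has $Q$-mass at least $q-4/M$. Hence $I(\gamma)\ge(q-4/M)\log M-\log2$. As $M\to\infty$,

$$\log p_n(\gamma)\ge-\big(1-K/k+o(1)\big)\Lambda.$$

So $d\Lambda/k$ has the right order. Taking $k=n/2$ shows that the range $d=o(n)$ cannot be enlarged.

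**3. Rare gains: the term $\Lambda/k$ in (6).** For a Bernoulli$(\varepsilon)$ arm, $\bar\gamma_n\ge\gamma$ means that at least $k$ rewards equal one. Fix $n$ and a half-integer $k<n$, and let $\varepsilon\to0$. Then $\Lambda\sim k\log(1/\varepsilon)$ and $\log p_n(\gamma)\sim-\big(1+\frac1{2k}\big)\Lambda$.

## 7 Conclusion and Future work

For i.i.d. data, the upper tail of the SR obeys a Chernoff bound with the correct exponent under every distribution. The bound survives optimization over a class of strategies. It also yields best arm identification without bounded rewards, moments or regularization.

We have not optimized the constants. For linear classes, we do not know whether $\Gamma(\Lambda)$ can always be reduced to $\log(2+\Lambda/d)$. The optimal joint dependence of the budget on $K$ and $\delta$ for each instance remains open, as does the extension to dependent returns.

## Appendix A. Proof of Theorem 1: upper bound

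Besides textbook inequalities, the appendices use two published results.

- **Feige (2006).** If $Z_1,\dots,Z_n$ are independent and nonnegative, with means at most 1, then $\mathbb P(\sum_iZ_i<n+1)\ge1/13$.
- **Warren (1968), in the form of Goldberg and Jerrum (1995).** Any $N$ polynomials of degree at most 2 in $v$ real variables realize at most $(CN)^v$ sign patterns in $\{-,0,+\}^N$.

**Lemma 2.** *Let $\mathcal V$ be a class of nonnegative functions with pseudo-dimension at most $d$. Let $0<\epsilon\le1$ and $g_V=\max\{e^{-V},\epsilon\}$. For i.i.d. $X_1,\dots,X_j$ with any law,*

$$\mathbb E\sup_{V\in\mathcal V}\prod_{i=1}^j\frac{g_V(X_i)}{\mathbb Eg_V}\le\Big(\frac{2+j/d}\epsilon\Big)^{Cd}.$$

*Proof.* Assume $j\ge1$. Put $\kappa=\min\{1,d/j\}$, so that $(1+\kappa)^j\le e^d$. Draw $N=\lceil j/(\epsilon\kappa)\rceil$ further points. For $g=g_V$, let $\bar g'$ be its average over these points and $\bar g$ its average over all $j+N$ points. Then

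$$\bar g\le\bar g'+j/N\le(1+\kappa)\bar g'.$$

Jensen's inequality gives $(\mathbb Eg)^{-j}\le\mathbb E[(\bar g')^{-j}]$. Round $g$ down to a function $g^\circ$ with values in $\{\epsilon(1+\kappa)^l:l\ge0\}$, so that $g^\circ\le g\le(1+\kappa)g^\circ$. The quantity in the lemma is then at most

$$e^{2d}\,\mathbb E\sup_g\frac{\prod_{i\le j}g^\circ(X_i)}{(\overline{g^\circ})^j}.$$

This expectation is unchanged if the first $j$ points are replaced by a uniformly random $j$-subset of the pooled sample. Fix the pooled sample. For each vector of values of $g^\circ$, Maclaurin's inequality shows that the ratio has mean at most 1 over the subset. So the expectation is at most the largest possible number of such vectors.

Each vector is determined by comparing $V$ with at most $1/(\epsilon\kappa)$ thresholds at each point. This makes $m\le3j/(\epsilon\kappa)^2$ comparisons. Sauer's lemma leaves at most $(e(1+m/d))^d$ vectors, which proves the claim. ∎

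**Lemma 3.** *Let $\mathcal W$ be as in Theorem 1, and let $\beta,r>0$. Let $\mathcal F$ be a family of $P$-densities $f=e^{a-tW}$ with $t>0$, $W\in\mathcal W$, $a\le\beta$ and $\mathbb E[f\log f]\le r/n$. Then, for an absolute constant $C_1$,*

$$\mathbb E\sup_{f\in\mathcal F}\prod_{i=1}^nf(X_i)\le\exp\big(C_1d(\beta+\Gamma(r+d))\big).$$

*Proof.* Note that $a\ge0$. Put $\tilde f=e^ag_{tW}$, so that

$$f\le\tilde f\le\min\{f+e^\beta\epsilon,\ e^\beta\}.$$

With $\epsilon=e^{-\beta}\min\{1,d/n\}$ we have $(\mathbb E\tilde f)^n\le e^d$. Lemma 2 then gives the bound $\exp(Cd(\beta+\log(2+n/d)))$. This also applies to quadratic classes, whose positive multiples have pseudo-dimension at most $10d$.

It remains to prove the bound $B^{Cd}$ for quadratic classes, where $B=e^\beta(2+r+d)$. Absorbing $t$ into $\theta$, write $\log f=a-(\theta^\top z)^2$. By monotone convergence, we may assume that $\theta$ ranges over a bounded set.

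*Step 1: a common exceptional set.* The functions $\log f$ form a bounded set whose span has dimension $M\le2d^2$. The case $M=0$ is trivial. Otherwise choose $\varphi_1,\dots,\varphi_M$ among them whose determinant, in a fixed basis of the span, is at least half the supremum in absolute value. By Cramer's rule,

$$\log f=\sum_{l=1}^M\alpha_l(f)\varphi_l,\qquad|\alpha_l(f)|\le2.$$

Since $ye^y-e^y+1\ge\frac14\min\{y^2,1\}$, every $f\in\mathcal F$ satisfies

$$\mathbb E\min\{(\log f)^2,1\}\le4r/n.\tag{7}$$

Let $G=\{\max_l|\varphi_l|>1/(2M)\}$. By (7) and Markov's inequality, $nP(G)\le16M^3r\le B^C$. Outside $G$, we have $|\log f|\le1$ for every $f\in\mathcal F$.

*Step 2: perturbations outside $G$.* We use $\mathbb E(e^{\varphi_l}-1)=0$, the bound $|e^{\varphi_l}-1|\le e^\beta$, and $|e^y-1-y|\le y^2$ for $|y|\le1$. They give

$$n\,|\mathbb E[\varphi_l;G^c]|\le4r+e^\beta nP(G).$$

Let $\chi=\sum_lc_l\varphi_l$ with $\sum_l|c_l|\le\eta M$, where $\eta\le1$. Then $|\chi|\le1$ on $G^c$, and $n\mathbb E[\chi^2;G^c]\le4\eta^2M^2r$. For $f_0\in\mathcal F$, write

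$$f_0(e^\chi-1)=\chi+(f_0-1)\chi+f_0(e^\chi-1-\chi).$$

On $G^c$ we have $|f_0-1|\le2|\log f_0|$ and $f_0\le e$. By (7) and Cauchy–Schwarz,

$$n\,\big|\mathbb E[f_0e^\chi-f_0;G^c]\big|\le\eta M\big(12r+e^\beta nP(G)\big)+4e\eta^2M^2r\le1,\tag{8}$$

where the last inequality holds on fixing $\eta=B^{-C}$ with $C$ large.

*Step 3: cells.* Partition $\mathcal F$ according to the integers $\lfloor\alpha_l(f)/\eta\rfloor$, $l\le M$. Each coordinate functional extends linearly to the span of $1$ and the products $z_uz_v$. Hence $\alpha_l(f)$ is a polynomial of degree at most 2 in $(a,\theta)\in\mathbb R^{d+1}$. By Warren's bound, there are at most $(CM/\eta)^{d+1}\le B^{Cd}$ nonempty cells.

Fix a cell $\mathcal C$ and a member $f_0$. For every $f\in\mathcal C$,

$$\sum_{i:X_i\notin G}\log\frac f{f_0}(X_i)\le\eta M\max_l\Big|\sum_{i:X_i\notin G}\varphi_l(X_i)\Big|.$$

So $\prod_{X_i\notin G}f(X_i)\le\sum_h\prod_{X_i\notin G}h(X_i)$, where $h$ runs over the $2M$ functions $f_0e^{\pm\eta M\varphi_l}$. It now suffices to show, for each such $h$, that

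$$S:=\mathbb E\Big[\prod_{X_i\notin G}h(X_i)\ \sup_{f\in\mathcal C}\prod_{X_i\in G}\tilde f(X_i)\Big]\le B^{Cd}.$$

*Step 4: points in $G$.* In the definition of $\tilde f$, now take $\epsilon=B^{-C}$ so small that $e^\beta\epsilon P(G)\le1/n$. Put

$$A=\sup_{f\in\mathcal C}\mathbb E[\tilde f;G],\qquad A'=\mathbb E[h;G^c].$$

Both $h$ and all $f\in\mathcal C$ have the form $f_0e^\chi$ covered by (8). Since $\mathbb Ef=1$, this gives $A+A'\le1+3/n$. Also $nA\le e^\beta nP(G)\le B^C$.

Condition on which observations fall in $G$, and apply Lemma 2 under $P(\cdot\mid G)$. If $P(G)=0$, only the term $j=0$ below occurs. For an absolute constant $C_2$,

$$S\le\sum_{j=0}^n\binom nj\Big(\frac{2+j}\epsilon\Big)^{C_2d}A^j(A')^{n-j}.$$

Let $\lambda=1/(1+nA)$. Then $(2+j)^{C_2d}\le(C_2d/\lambda)^{C_2d}e^{2+\lambda j}$ and $A(e^\lambda-1)\le2/n$. Therefore

$$S\le B^{Cd}(A'+Ae^\lambda)^n\le e^5B^{Cd}.$$

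Since $B\ge3$, constant factors are absorbed into $B^{Cd}$. ∎

**Proof of (3).** Fix $C\ge2C_1+1$ and put $u=Cd/n<1$. If $nJ^+<d$, the claim is trivial. Otherwise take any $r\in(0,nJ^+)$.

For each $W$, the function $t\mapsto-t(1+u)-\log\mathbb Ee^{-tW}$ is continuous and concave. It starts at zero and exceeds $r/n$ somewhere. Let $t=t_W>0$ be the first point at which it equals $r/n$. Then

$$f_W=e^{a-tW},\qquad a=r/n+t(1+u),$$

is a density. The derivative of the function at $t$ is nonnegative, so $\mathbb E[f_WW]\ge1+u$. Consequently $\mathbb E[f_W\log f_W]\le r/n$.

If $\sum_iW(X_i)\le n$, then $\prod_if_W(X_i)\ge e^{r+Cdt}$. Group the losses by $j=\lfloor t_W\rfloor$. In group $j$ we have $a\le r/n+2(j+1)$. Markov's inequality and Lemma 3 give

$$p_n\le\sum_{j\ge0}e^{-r-Cdj+C_1d(r/n+2j+2+\Gamma(r+d))}\le2e^{-r(1-C_1d/n)+C_1d(2+\Gamma(r+d))}.$$

Let $r\uparrow nJ^+$. Since $\Gamma\ge\log2$ and $\Gamma(nJ^++d)\le2\Gamma(nJ^+)$, we obtain (3) when $C$ is large enough. ∎

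## Appendix B. Proof of Theorem 1: lower bound

It suffices to prove (4) for a single $W$ with $J_W(1-C/n)<\infty$, and then to approach the infimum over $W$. Put $x=n/(n+1)$. If $\mathbb EW\le x$, Feige's inequality for $W/x$ gives probability at least $1/13$, which is enough.

Otherwise $\operatorname{ess\,inf}W\le1-C/n<x<\mathbb EW$. So there is $t>0$ for which the law $dQ\propto e^{-tW}dP$ has $\mathbb E_QW=x$. Put

$$J_0=J_W(x),\qquad w=tx,\qquad\xi=tW-w,\qquad T=\sum_{i=1}^n\xi(X_i).$$

Then $\xi\ge-w$, $\mathbb E_Q\xi=0$ and $dP/dQ=e^{\xi-J_0}$. In particular $\mathbb E_Qe^\xi=e^{J_0}$. The event of interest is $\{T\le w\}$. Writing $Q$ also for its products, we have for every $\Delta>0$

$$\mathbb P(T\le w)\ge e^{-nJ_0-\Delta}\,Q(-\Delta\le T\le w).\tag{9}$$

We use the elementary inequality

$$e^y-1-y\ge\frac{y^2}{2+\max\{-y,0\}}.\tag{10}$$

It gives $\operatorname{Var}_QT\le(2+w)n(e^{J_0}-1)$. Put $V=2+(2+w)n(e^{J_0}-1)$, so that $V\ge nJ_0$. The inequalities of Feige and Cantelli give, respectively,

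$$Q(T\le w)\ge1/13,\qquad Q(T>-1)\ge1/V.\tag{11}$$

*Interpolation.* Let $m_0=\lceil20V^2\rceil$ and $m=\min\{n,m_0\}$. Split the indices into $m$ blocks of size at most $\lceil n/m\rceil$. Take two independent samples from $Q$, and replace the blocks of the first by those of the second, one at a time. The resulting sums $T_0,\dots,T_m$ all have the law of $T$, and $T_0$ and $T_m$ are independent.

Let $S$ be the sum of $\xi$ over a block. Since $\mathbb E_Qe^S\le e^{J_0+1}$, the choice $y=J_0+1+\log(52Vm_0)$ gives

$$m\,Q(S>y)\le\frac1{52V}.$$

If $m=n$, then $S\ge-w$ always. Otherwise $\operatorname{Var}_QS\le2V/m_0$. Since $-\xi\le1+w$, Bennett's bound on the moment generating function gives, for $\lambda>0$,

$$\mathbb E_Qe^{-\lambda S}\le\exp\big(e^{\lambda(1+w)}\operatorname{Var}_QS\big).$$

Choose $e^{\lambda(1+w)}=m_0/V$. In both cases,

$$m\,Q\big(S<-3(1+w)\big)\le m_0e^2(V/m_0)^3\le\frac1{52V}.$$

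By (11), with probability at least $1/(26V)$, we have $T_0\le w$, $T_m>-1$, and $T_j-T_{j-1}\le y+3(1+w)$ for every $j$.

Put $\Delta=1+y+3(1+w)$. On this event, the first $T_j$ that is at least $-\Delta$ is either $T_0$ or is smaller than $-1$. In either case it lies in $[-\Delta,w]$. A union bound over $j$ gives

$$Q(-\Delta\le T\le w)\ge\frac1{26V(m_0+1)}.$$

*Conclusion.* We have $\log V\le\log(2+w)+J_0+\log(2+nJ_0)$ and $w\le t$. So (9) yields, for an absolute constant $C_3$,

$$\log\mathbb P(T\le w)\ge-nJ_0-C_3\big(t+J_0+\log(2+nJ_0)\big).$$

Using this same $t$ in the supremum in (2) shows that $J_W(1-C/n)\ge J_0+C_3t/n$ whenever $C\ge C_3+1$. This proves (4). ∎

## Appendix C. Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** We first show that

$$I(\gamma\sqrt{1+\epsilon})\le I(\gamma)+C\epsilon\,(I(\gamma)+q)\qquad\text{for }0<\epsilon\le2^{-13}.\tag{12}$$

Take $Q$ and $Y$ with $\rho=\gamma_Q(Y)\ge\gamma$ and $D=\mathrm{KL}(Q\|P)<\infty$. If $\rho^2\ge(1+\epsilon)\gamma^2$, no change is needed. Otherwise $\rho$ is finite and $p=\rho^2/(1+\rho^2)\le2q$. We will multiply $\rho^2$ by at least $1+\epsilon$ while increasing the divergence by at most $C\epsilon(D+p)$.

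Expectations in this proof are under $Q$. Rescale so that $Y=\rho+\zeta$, where $\zeta$ has mean 0 and variance 1. Let $\tau=2/\sqrt p$, and choose a perturbation $h$ as follows.

- If $\mathbb E[\zeta^2;|\zeta|>\tau]\ge\frac12$, put $h=\mathbb I\{|\zeta|>\tau\}-Q(|\zeta|>\tau)$. Then $\mathbb E[h\zeta^2]\ge\frac14$.
- Otherwise let $\zeta_\tau$ be $\zeta$ clipped to $[-\tau,\tau]$, and put $h=(\zeta_\tau-\mathbb E\zeta_\tau)/(2\tau)$. Then $\mathbb E[h\zeta]\ge\sqrt p/8$.

In both cases $\mathbb Eh=0$, $|h|\le1$ and $\mathbb Eh^2\le p/4$. Write

$$A=\mathbb E[h\zeta],\qquad B=\mathbb E[h\zeta^2],\qquad a=2A/\rho-B,\qquad\beta=A^2/p.$$

Then $|A|\le\sqrt p/2\le\rho/2$ and $|B|\le1$. If $\beta<2^{-8}$, the second case is excluded and $2|A|/\rho\le1/8$, so $|a|\ge1/8$.

For $|u|\le\frac12$, let $dQ_u=(1+uh)\,dQ$. Under $Q_u$, the return has mean $\rho+uA>0$ and variance $v_u=1+uB-u^2A^2\le2$. Direct expansion gives

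$$(\rho+uA)^2=\rho^2\,(v_u+au+\beta u^2).$$

So the required increase occurs whenever $au+\beta u^2\ge2\epsilon$.

Let $\ell=\log(dQ/dP)$. Bounding $\mathrm{KL}(Q_u\|Q)$ by the chi-square divergence gives

$$\mathrm{KL}(Q_u\|P)\le D+u\,\mathbb E[h\ell]+u^2p/4.\tag{13}$$

Since $\mathbb Ee^{-\ell}\le1$, inequality (10) gives $D\ge\mathbb E[e^{-\ell}-1+\ell]\ge\frac13\mathbb E\min\{\ell^2,|\ell|\}$. Splitting at $|\ell|=1$ then shows that $|\mathbb E[h\ell]|\le3D+p$.

If $|a|>2^{-10}$, take $u=2\epsilon/a$. Then $|u|\le2^{11}\epsilon\le\frac14$, and (13) gives the desired cost.

If $|a|\le2^{-10}$, then $\beta\ge2^{-8}$. The roots $u_-<0<u_+$ of $au+\beta u^2=2\epsilon$ satisfy

$$|u_\pm|\le|a|/\beta+\sqrt{2\epsilon/\beta}\le\tfrac12.$$

Choose $u$ at random from these two roots so that its mean is zero. Its second moment is $u_+|u_-|=2\epsilon/\beta\le2^9\epsilon$. Averaging (13) shows that one of the roots has divergence at most $D+2^7\epsilon p$.

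Taking the infimum over $Q$ and $Y$ proves (12).

Finally, $\gamma_s^2/\gamma^2=1+(1-s)/(sq)$. For $|s-1|\le cq$, the larger of $\gamma_s^2$ and $\gamma^2$ is therefore at most $1+4|s-1|/q$ times the smaller. Apply (12) at the smaller level, and use that $I$ and $q$ are nondecreasing in the level. ∎

**Proof of Theorem 2.** Let

$$\mathcal W=\{(1+\gamma^2)(1-bY)^2:b>0,\ Y\in\mathcal Y\}.$$

This class has dimension $10d$, and it is quadratic of dimension $d$ when $\mathcal Y$ is linear. By (1) for the empirical law, the probability in Theorem 1 is $p_n(\gamma)$. By (1) and (2), $J(s)=I(\gamma_s)$.

Fix a small constant $c$. If $d>ck$, the right side of (5) is nonnegative for $C\ge1/c$, so there is nothing to prove. If $d\le ck$, both (3) and Lemma 1 apply, and

$$\Lambda-Cd(1+\Lambda/k)\le nJ^+\le\Lambda.$$

Also $J^+\le\Lambda/n\le\Lambda/k$. Substitution in (3) gives (5).

If $k\ge C$, Lemma 1 gives $nJ^-\le\Lambda+C(1+\Lambda/k)$. Substitution in (4) gives (6). ∎

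## Appendix D. Proof of Theorem 3

*Positivity.* Suppose $I_i(\gamma_*)=0$ for some $i\ge2$. By (1) and Pinsker's inequality, there are laws $Q_j\to P_i$ in total variation and numbers $b_j>0$ with $\mathbb E_{Q_j}(1-b_jX)^2\le1-q_*$. Hence, for every $M\ge1$,

$$\limsup_j\mathbb E_{P_i}\min\{(1-b_jX)^2,M\}\le1-q_*.$$

Pass to a subsequence with $b_j\to b\in[0,\infty]$. If $b=\infty$, the integrand has a limit of at least 1 at every point, which is impossible. If $b<\infty$, dominated and then monotone convergence give $\mathbb E_{P_i}(1-bX)^2\le1-q_*$. By (1), arm $i$ then has SR at least $\gamma_*$, a contradiction.

*One block.* Let $C_0$ be a large absolute constant, and suppose $mq_*\ge C_0$. Define $\gamma'>0$ by

$$1+\gamma'^2=\frac m{m+1}(1+\gamma_*^2).$$

For arm 1, choose $b$ so that $(1+\gamma_*^2)(1-bX)^2$ has mean at most 1. Feige's inequality and (1) give

$$\mathbb P(\bar\gamma_m\ge\gamma')\ge1/13.\tag{14}$$

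For an arm $i\ge2$ with $mD_i\ge C_0$, we claim that

$$\mathbb P(\bar\gamma_m\ge\gamma')\le1/40.\tag{15}$$

This is immediate if $I_i=\infty$. Otherwise Lemma 1 with $s=1+1/m$ gives

$$mI_i(\gamma')\ge(1-C/C_0)\,mI_i(\gamma_*)-C\ge C_0/2.$$

Moreover $m\gamma'^2/(1+\gamma'^2)\ge mq_*-1\ge C_0/2$. So (15) follows from (5), for a linear class with $d=2$, when $C_0$ is large enough.

Both $1/13-1/20$ and $1/20-1/40$ are at least $1/40$. By Hoeffding's inequality, the score of arm 1 is below $\gamma'$ with probability at most $e^{-g/800}$. Likewise, an arm satisfying (15) scores at least $\gamma'$ with probability at most $e^{-g/800}$.

*One phase.* Condition on a surviving set of size $N$ that contains arm 1. Assume $n\ge8C_0gRH_2$. Since $H_2\ge K$, we have $m\ge n/(2gNR)$. Every suboptimal arm with index $i>N/4$ has $D_i\ge N/(4H_2)$, and hence $mD_i\ge C_0$. In particular $mq_*\ge mD_K\ge C_0$.

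Suppose arm 1 scores at least $\gamma'$ and is eliminated. Then at least $N/2$ suboptimal arms score at least $\gamma'$, and at least $N/4$ of them have index above $N/4$. By Markov's inequality, this has probability at most $4e^{-g/800}$.

So the phase eliminates arm 1 with probability at most $5e^{-g/800}$. Summing over the $R$ phases proves the theorem. ∎

## Appendix E. Proof of Theorem 4

In this appendix put $P_1=P_2$ and $D_1=D_2$. Let $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ be the Bhattacharyya coefficient.

*The alternatives.* We construct $Q_i$ with SR at least $\gamma_*$ and

$$\mathrm{BC}(P_i,Q_i)\ge e^{-2D_i}.\tag{16}$$

If $D_i=I_i(\gamma_*)$, choose $Q_i$ with SR at least $\gamma_*$ and $\mathrm{KL}(Q_i\|P_i)\le2D_i$. Then (16) follows from $\mathrm{BC}\ge e^{-\mathrm{KL}/2}$.

Otherwise $D_i=q_*\le\frac12$. Put $p=3q_*/2$, choose $M$ with $P_i(|X|\le M)\ge e^{-q_*}$, and let

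$$Q_i=(1-p)\,P_i(\,\cdot\mid|X|\le M)+p\,\delta_{M'},$$

where $\delta_{M'}$ is a point mass. As $M'\to\infty$, we have $\mathbb E_{Q_i}(1-X/M')^2\to1-p<1-q_*$. So $Q_i$ has SR at least $\gamma_*$ for large $M'$. Since $p\le3/4$, we also have $\mathrm{BC}^2\ge(1-p)e^{-q_*}\ge e^{-4q_*}$, which is (16).

*The term $\log(1/\delta)/D_2$.* For each arm, the reward laws under $\nu_1$ and $\nu_2$ have coefficient at least $e^{-2D_2}$. Integrating out the rewards from last to first shows that the laws of the full history have coefficient at least $e^{-2nD_2}$.

The two instances have different best arms. By Le Cam's inequality, their error probabilities sum to at least $\frac12e^{-4nD_2}$. Hence

$$n\ge\frac{\log(1/(4\delta))}{4D_2}\ge\frac{\log(1/\delta)}{12D_2}.$$

*The term $H_1$.* Run the algorithm on $(P_1,\dots,P_K)$, and let $n_i$ be the expected number of pulls of arm $i$. At most one arm is output with probability above $\frac12$. The sum of $1/D_i$ over the other arms is at least $H_1$. So some arm $i$ is output with probability at most $\frac12$ and satisfies $n_iD_i\le n/H_1$.

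Put $\tau=\lfloor4n/(H_1D_i)\rfloor$. Let $E$ be the event that arm $i$ is pulled at most $\tau$ times and is not output. By Markov's inequality, $E$ has probability at least $\frac14$.

The event $E$ depends on the rewards of arm $i$ only through the first $\tau$ of them. By (16), replacing $P_i$ with $Q_i$ changes its probability by at most

$$\sqrt{1-\mathrm{BC}(P_i,Q_i)^{2\tau}}\le\sqrt{4\tau D_i}\le4\sqrt{n/H_1}.$$

If $n\le H_1/1024$, the error probability on $\nu_i$ is therefore at least $1/8>\delta$. So $n>H_1/1024$. Averaging the two lower bounds completes the proof. ∎
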